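# Optimal Rates of Metastability for Viscosity Iterations with Two Varying Resolvent Parameters in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we study the speed of Takahashi's implicit and explicit viscosity iterations, which use two resolvents with parameters $\lambda_n$ and $r_n$. The step sizes $\alpha_n$ decrease like a power $n^{-a}$, $0<a\le1$. We prove an oscillation inequality when both parameters stay between suitable positive bounds and $\{\lambda_n\}$ has bounded variation. If the ratio $r_n/\lambda_n$ converges at the rate $O(\sqrt{\alpha_n})$, or drifts monotonically at a regular slower speed, we obtain the optimal uniform rate of metastability, up to a constant factor in the number of iterations of an explicit function. For example, let $\lambda_n$ be constant and $r_n=1+n^{-\sigma}$. The worst-case time until the iterates stay within $\varepsilon$ of each other on some interval $[n,2n]$ is exponential in a power of $1/\varepsilon$ if $\sigma\ge a/2$, and doubly exponential if $0<\sigma<a/2$. We give applications to variational inequalities and equilibrium problems.

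**Keywords** Equilibrium problem · Inverse-strongly monotone mapping · Maximal monotone operator · Metastability · Oscillation inequality · Resolvent

## 1 Introduction

Many problems of nonlinear analysis ask for a common solution of two problems, such as an equilibrium problem and a fixed point problem. Strongly convergent methods for them descend from the iterations of Browder [1] and Halpern [2] and from their viscosity versions [3, 4]. Following [5, 6], Takahashi [7] considered the common zeros of $A+B$ and $F$, where $A$ is inverse-strongly monotone and $B$, $F$ are maximal monotone with resolvents $J_\lambda$, $T_r$. He proved the strong convergence of

$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n \tag{1}$$

and of its implicit version. Here $g$ is a $k$-contraction and $G$ is strongly positive with coefficient $\overline\gamma>\gamma k$. His theorems let $\lambda_n$ and $r_n$ vary independently, but do not say what this freedom costs.

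No rate of convergence holds uniformly in the operators. The usual substitute is a rate of metastability [8]: given $\varepsilon>0$ and a function $h$, one bounds the first $n$ such that $x_n,\dots,x_{h(n)}$ lie within $\varepsilon$ of each other. Such rates were obtained by Kohlenbach [9] for the iterations of Browder and Halpern. For viscosity methods they are due to Körnlein [10], Kohlenbach and Pinto [11], and Firmino and Leuştean [12]. These results are upper bounds. For linear ergodic averages one can even bound the number of $\varepsilon$-fluctuations [13, 14], which is a stronger kind of information [15].

In this paper, we determine the optimal rate for Takahashi's iterations under conditions (P1)–(P5) below. Thus $\alpha_n$ decreases like $n^{-a}$, the parameters stay between positive bounds, $\{\lambda_n\}$ has bounded variation, and $r_n/\lambda_n$ approaches its limit at a regular speed $K_n\sqrt{\alpha_n}$, where $K_n\ge2$. For nondecreasing $h$ with $h(n)\ge2n$, the optimal rate is obtained by iterating

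$$n\mapsto\max\{h(n),\lceil K_nn\rceil\}$$

a number of times of order $\varepsilon^{-p}$, where $p=\pi/\arccos(\gamma k/\overline\gamma)$.

The exponent $p$ is already present for constant parameters. Our subject is the factor $K_n$, which comes from the interaction of the two resolvents and appears even for constant $g$. It causes a transition from exponential to doubly exponential rates. When it is unbounded, it also rules out a uniform bound on the number of fluctuations, although all the hypotheses of [7] hold.

## 2 Preliminaries

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. A mapping $A:C\to H$ is $\beta$-inverse-strongly monotone iff $\langle x-y,Ax-Ay\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y\in C$. In that case $I-\lambda A$ is nonexpansive for $0<\lambda\le2\beta$. For maximal monotone operators $B$ and $F$, the resolvents $J_\lambda=(I+\lambda B)^{-1}$ and $T_r=(I+rF)^{-1}$ are firmly nonexpansive. For a sequence $\{x_n\}$ we write

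$$\operatorname{osc}[m,n]=\max\{\|x_i-x_j\|:m\le i,j\le n\}.$$

We fix $\beta,\gamma,\overline\gamma>0$ and $0\le k<1$ with $\gamma k<\overline\gamma$, and put

$$\mu=\overline\gamma-\gamma k,\qquad \kappa=\gamma k/\overline\gamma,\qquad \phi=\arccos\kappa,\qquad p=\pi/\phi\ge2.$$

We also fix sequences $\{\alpha_n\}$, $\{\lambda_n\}$, $\{r_n\}$, put $\rho_n=r_n/\lambda_n$, and consider the following conditions:

- **(P1)** $\alpha_n=\alpha(n+m_0)^{-a}$, where $\alpha>0$, $m_0\ge0$, $0<a\le1$ and $\alpha_1<\min\{1,1/\overline\gamma\}$.
- **(P2)** $0<\inf\lambda_n\le\sup\lambda_n\le2\beta$ and $0<\inf r_n\le\sup r_n<\infty$.
- **(P3)** $\sum_n|\lambda_{n+1}-\lambda_n|<\infty$.
- **(P4)** $\{K_n\}\subset[2,\infty[$ is nondecreasing, $\tau_n=n^{-a/2}K_n$ is nonincreasing, and $\rho_n-\rho=O(\tau_n)$ for some $\rho>0$.
- **(P5)** Either $\{K_n\}$ is bounded, or, for large $n$, $\{\rho_n\}$ is monotone and $n|\rho_{n+1}-\rho_n|/\tau_n$ lies between two positive constants.

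Under (P2), condition (P4) always holds with $K_n=2n^{a/2}$. Condition (P5) is used only for lower bounds. The constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the numbers and sequences fixed above.

A *problem* consists of $H,C,A,B,F$ as above, a $k$-Lipschitz mapping $g:H\to H$, a self-adjoint operator $G$ with $\overline\gamma I\le G\le\alpha_1^{-1}I$, and a point $x\in H$. We require that $\operatorname{dom}(F)\subset C$ and $Z=(A+B)^{-1}0\cap F^{-1}0\ne\emptyset$. Put $V=G-\gamma g$. The problem has *radius* $R>0$ iff

$$\|x-z\|\le R\quad\text{and}\quad\|Vz\|\le\mu R\quad\text{for some }z\in Z.$$

A dilation reduces any radius to $1$.

For $0<t\le\alpha_1$, $0<\lambda\le2\beta$ and $r>0$, the mapping $t\gamma g+(I-tG)J_\lambda(I-\lambda A)T_r$ is a $(1-\mu t)$-contraction. It sends $z$ to $z-tVz$, so it preserves the ball of radius $R$ about $z$. The *explicit sequence* of a problem is given by $x_1=x$ and (1). The *implicit sequence* is given by

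$$x_n=\alpha_n\gamma g(x_n)+(I-\alpha_nG)J_{\lambda_n}(I-\lambda_nA)T_{r_n}x_n. \tag{2}$$

Both lie in this ball. We use the following case of [7, Theorem 3.1].

**Lemma 2.1** *For fixed $\lambda$ and $r$, the fixed point of the above contraction converges strongly, as $t\to0$, to the unique $z_0\in Z$ such that $\langle Vz_0,q-z_0\rangle\ge0$ for all $q\in Z$.*

For $0<\sigma<1$, put $d\nu_\sigma(u)=\frac{\sigma}{\Gamma(1-\sigma)}u^{-1-\sigma}du$. With the principal branch of the power, we have the classical formula

$$\int_0^\infty(1-e^{-\mathrm itu})\,d\nu_\sigma(u)=(\mathrm it)^\sigma,\quad t\in\mathbb R. \tag{3}$$

The next lemma accounts for the mapping $g$. Related inequalities for Galerkin approximations were proved by Feischl [16] and by Feischl and Niederkofler [17]. We need an explicit exponent and additional terms on the left, so we give a full proof. The weights in it come from Pólya's representation of convex kernels [18].

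**Lemma 2.2** *Let $x_0,\dots,x_N\in H$ and $h_0,\dots,h_N\in\mathbb R$ satisfy*

$$\omega_{ij}:=\langle Vx_i,x_j-x_i\rangle+h_j-h_i\ge0,\quad\forall i<j.$$

*Put $d_{ij}=(\omega_{ij}+\|x_j-x_i\|^2)^{1/2}$. Then $\sum_{l=1}^Nd_{l-1,l}^{\,p}\lesssim d_{0N}^{\,p}$.*

*Proof* For the equivalent inner product $\langle Gx,y\rangle$, the mapping $\gamma G^{-1}g$ is $\kappa$-Lipschitz. So we may assume that $I-V$ is $\kappa$-Lipschitz. If $\kappa=0$, then

$$2\omega_{ij}+\|x_j-x_i\|^2=\|Vx_j\|^2-\|Vx_i\|^2+2(h_j-h_i),$$

and the result follows by addition.

Let $\kappa>0$ and $\vartheta=1-2/p$. Write $Vx_j=x_j-\kappa w_j$ and put

$$s_{ij}=2\omega_{ij}+\tfrac12\big(\|x_j-x_i\|^2-\|w_j-w_i\|^2\big)\ge2\omega_{ij}.$$

With $\xi_l=x_l-x_{l-1}$ and $\eta_l=w_l-w_{l-1}$, expansion gives

$$s_{ij}=\sum_{i<l\le j}s_{l-1,l}+\sum_{i<l<m\le j}q_{lm},\qquad q_{lm}=2\kappa\langle\eta_l,\xi_m\rangle-\langle\xi_l,\xi_m\rangle-\langle\eta_l,\eta_m\rangle. \tag{4}$$

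Let $(\cdot,\cdot)$ be the inner product of the complexification of $H$, linear in the first variable. Put $\zeta_l=\xi_l-e^{\mathrm i\phi}\eta_l$ for $l\ge1$ and $\zeta_0=-\sum_{l\ge1}\zeta_l$. Then $\|\zeta_l\|\ge\sin\phi\,\|\xi_l\|$ and $\|\zeta_0\|\le2d_{0N}$. Since $\pi\vartheta/2=\pi/2-\phi$, we have

$$\operatorname{Re}\big[e^{-\mathrm i\pi\vartheta/2}(\zeta_l,\zeta_m)\big]=-q_{lm}\sin\phi.$$

Let $S$ be the $p$-variation of $\{x_j-e^{\mathrm i\phi}w_j\}$, that is, the largest $\ell^p$-norm of the increments of a subsequence.

Take any $\delta_1,\dots,\delta_N>0$ with sum $1$. Put $t_0=0$, $t_{N+1}=3$ and $t_l=1+\delta_1+\dots+\delta_{l-1}+\delta_l/2$ for $1\le l\le N$. Let $\chi(t)=\max\{1-t^\vartheta,0\}$, $\chi_{lm}=\chi(t_m-t_l)$ and

$$\psi_{lm}=\chi_{lm}-\chi_{l-1,m}-\chi_{l,m+1}+\chi_{l-1,m+1},\quad1\le l\le m\le N.$$

Since $\chi$ is convex on $[0,\infty[$, we have $\psi_{lm}\ge0$ and

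$$\psi_{ll}\ge1-2\chi(\delta_l/2)+\chi(\delta_l)=(2^{1-\vartheta}-1)\delta_l^\vartheta.$$

Furthermore, $\sum_{l'\le l,\,m'\ge m}\psi_{l'm'}=\chi_{lm}$. So we have from (4) that

$$\sum_{l\le m}\psi_{lm}s_{l-1,m}=s_{0N}-\sum_{l<m}(t_m-t_l)^\vartheta q_{lm}=s_{0N}+\frac1{2\sin\phi}\sum_{l,m=1}^N\big(\mathrm i(t_l-t_m)\big)^\vartheta(\zeta_l,\zeta_m).$$

By (3), the last sum extended over $0\le l,m\le N$ equals $-\mathcal E$, where

$$\mathcal E=\int_0^\infty\Big\|\sum_{l=0}^Ne^{-\mathrm it_lu}\zeta_l\Big\|^2d\nu_\vartheta(u).$$

By summation by parts, the added terms contribute at most $4\|\zeta_0\|S$ in modulus. Hence

$$\sum_{l=1}^Ns_{l-1,l}\delta_l^\vartheta+\mathcal E\lesssim d_{0N}^2+d_{0N}S. \tag{5}$$

Next, we show that $S\lesssim d_{0N}$. We may assume that $S=1$. For this step we pass to a subsequence which attains $S$, contains both end points and has nonzero increments. Put $\delta_l=\|\zeta_l\|^p$. By maximality, $\|\sum_{l\in J}\zeta_l\|^p\le\sum_{l\in J}\delta_l$ for every interval $J\subset\{1,\dots,N\}$. For $\operatorname{Im}z>0$, put

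$$\Phi(z)=\sum_{l=0}^N\frac{\zeta_l}{z-t_l}=-\mathrm i\int_0^\infty e^{\mathrm izu}\sum_{l=0}^Ne^{-\mathrm it_lu}\zeta_l\,du.$$

By Plancherel's theorem, $\mathcal E$ is a constant multiple of the integral of $\|\Phi(z)\|^2(\operatorname{Im}z)^\vartheta$ over the upper half-plane. If $l\ge1$ and $|z-t_l|\le\delta_l/4$, then

$$\Big\|\sum_{m>l}\frac{\zeta_m}{z-t_m}\Big\|\le\int_{t_l+\delta_l/2}^\infty\Big\|\sum_{t_l<t_m\le t}\zeta_m\Big\|\frac{dt}{|z-t|^2}\le\int_{\delta_l/2}^\infty\frac{4(2u)^{1/p}}{u^2}\,du\le16\delta_l^{1/p-1}.$$

The same bound holds for $1\le m<l$, and $\|\zeta_0/z\|\le1$. Thus $\|\Phi(z)\|\ge\delta_l^{1/p}/(2|z-t_l|)$ when $|z-t_l|\le\delta_l/66$. These half-discs are disjoint, so $\mathcal E\gtrsim\sum_l\delta_l^{2/p+\vartheta}=1$. By (5), $d_{0N}\gtrsim1=S$.

We return to the whole sequence. We have $\sum_l\|\xi_l\|^p\lesssim S^p\lesssim d_{0N}^p$. By (5), we also have $\sum_ls_{l-1,l}\delta_l^\vartheta\lesssim d_{0N}^2$ for every choice of $\{\delta_l\}$. Since $1/\vartheta$ and $p/2$ are conjugate exponents, this gives $\sum_l\omega_{l-1,l}^{p/2}\lesssim d_{0N}^p$. □

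## 3 Quantitative Strong Convergence Theorems

In this section, we assume (P1), (P2) and (P4). We first prove a theorem for the implicit sequence and then one for the explicit sequence. Both rest on three lemmas, in which the problem has radius $1$.

Put $x_n'=x_n$ in the implicit case and $x_n'=x_{n+1}$ in the explicit case. Put

$$u_n=T_{r_n}x_n,\quad y_n=J_{\lambda_n}(I-\lambda_nA)u_n,\quad f_n=\frac{x_n-u_n}{r_n},\quad e_n=\frac{u_n-y_n}{\lambda_n}.$$

Then $f_n\in Fu_n$ and $e_n-Au_n\in By_n$.

We compare $\{x_n\}$ with a sequence having constant resolvent parameters. For $l\ge0$, let $t_l=\alpha_12^{-al}$ and let $x_l^*$ solve (2) with $(t_l,2\beta,2\beta\rho)$ in place of $(\alpha_n,\lambda_n,r_n)$. Define $u_l^*,y_l^*,f_l^*,e_l^*$ accordingly, and put $w_l^*=Gy_l^*-\gamma g(x_l^*)$. Then

$$y_l^*-x_l^*=t_lw_l^*=-2\beta(e_l^*+\rho f_l^*),\qquad w_l^*=Vx_l^*+O(t_l)=O(1).$$

Put $\pi_l=\|f_l^*\|/\sqrt{t_l}+\sqrt{t_l}$, so that $\|f_l^*\|+\|e_l^*\|\lesssim\sqrt{t_l}\,\pi_l$.

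**Lemma 3.1** *There is a constant $c_0>0$ such that*

$$\omega_{lm}:=\langle Vx_l^*,x_m^*-x_l^*\rangle+c_0(t_l-t_m)\ge0,\quad\forall l\le m.$$

*Put $d_{lm}=(\omega_{lm}+\|x_m^*-x_l^*\|^2)^{1/2}$. Then, whenever $l_1\le m_1\le l_2\le m_2\le\cdots$,*

$$\sum_id_{l_im_i}^{\,p}\lesssim1\quad\text{and}\quad\sum_l\pi_l^p\lesssim1. \tag{6}$$

*Proof* Let $l<m$. Since $T_{2\beta\rho}$ is firmly nonexpansive and $V$ is monotone, we have

$$\begin{aligned}(2\beta\rho)^2\|f_l^*-f_m^*\|^2&\le\|x_l^*-x_m^*\|^2-\|y_l^*-y_m^*\|^2\\&\le2\langle t_lw_l^*-t_mw_m^*,x_m^*-x_l^*\rangle\\&\le2(t_l-t_m)\langle Vx_l^*,x_m^*-x_l^*\rangle+O(t_l^2).\end{aligned}$$

As $t_l-t_m\asymp t_l$, the right side is at most $2(t_l-t_m)\omega_{lm}$ for a suitable $c_0$. Hence $\omega_{lm}\ge0$, and Lemma 2.2 gives the first part of (6).

Comparing with $z$ in place of $x_m^*$, we get $\|f_l^*\|^2\lesssim t_l\to0$. Therefore

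$$\|f_l^*\|\le\sum_{i\ge l}\|f_i^*-f_{i+1}^*\|\lesssim\sqrt{t_l}\sum_{i\ge l}2^{-a(i-l)/2}d_{i,i+1}.$$

Young's inequality for convolutions gives the second part of (6). □

For $j\ge0$, put $I_j=\{2^j,\dots,2^{j+1}\}$ and $\ell_j=\log_2K_{2^j}$. By (P4), we have $1\le\ell_j\le\ell_{j+1}\le\ell_j+a/2$. For a positive integer $c_1$ to be chosen, put

$$j^-=j-\lceil\ell_j/a\rceil-c_1,\qquad j^+=j+\lceil2\ell_j/a\rceil+c_1.$$

Take $j_*\ge1$ such that $j^-\ge0$ and $\overline\gamma\alpha_{2^j}\le1/2$ for all $j\ge j_*$. Put $E_j=1$ for $j<j_*$, and otherwise

$$E_j=\max\{d_{lm}+\pi_l:j^-\le l\le m\le j^+\}.$$

For $j\ge j_*$ and $n\in I_j$, define $\theta_n$ and $\mathcal L_n$ by

$$\theta_nt_{j^-}+(1-\theta_n)t_{j^+}=\frac{2\beta\alpha_n}{(1-\overline\gamma\alpha_n)\lambda_n}, \tag{7}$$

$$\mathcal L_n(x)=\theta_n\|x-y_{j^-}^*\|^2+(1-\theta_n)\|x-y_{j^+}^*\|^2.$$

**Lemma 3.2** *If $c_1$ is large enough, then the following hold for $j\ge j_*$ and $n\in I_j$, where $E=E_j$, $v=Vx_j^*$ and $D_n=\|x_n-x_j^*\|$:*

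$$\mathcal L_n(x)=\|x-x_j^*\|^2+O\big(E\|x-x_j^*\|+E^2\big), \tag{8}$$

$$\mathcal L_n(x_n')\le\Big(1-\frac{\mu\alpha_n}2\Big)\mathcal L_n(x_n)+2\alpha_n\langle v,x_n-x_n'\rangle+O\big(\alpha_nE(D_n+E)\big). \tag{9}$$

*Proof* The implied constants in this proof do not depend on $c_1$. The right side of (7) is comparable to $\alpha_n\asymp t_j$, while

$$t_{j^-}\ge2^{ac_1}K_{2^j}t_j,\qquad t_{j^+}\le2^{-ac_1}K_{2^j}^{-2}t_j.$$

Thus, for large $c_1$, we have $0\le\theta_n\le1$ and

$$\theta_n\tau_n\lesssim2^{-ac_1}\sqrt{\alpha_n},\qquad\tau_n\sqrt{t_{j^+}}\lesssim\alpha_n. \tag{10}$$

Let $l\in\{j^-,j^+\}$. By the definition of $E$, we have $\alpha_n+t_l\lesssim E^2\lesssim1$, $\|y_l^*-x_j^*\|\lesssim E$ and $|\langle v,y_l^*-x_j^*\rangle|\lesssim E^2$. This gives (8). It also gives, for $w=w_l^*$ or $w=Vy_l^*$ and every $x\in H$,

$$\langle w,x-y_l^*\rangle=\langle v,x-x_j^*\rangle+O\big(E\|x-x_j^*\|+E^2\big). \tag{11}$$

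We omit the indices $n$ and $l$ for a moment. Since $B$ is monotone and $A$ is $\beta$-inverse-strongly monotone,

$$\langle e-e^*,y-y^*\rangle\ge\beta\|Au-Au^*\|^2-\langle Au-Au^*,\lambda e-2\beta e^*\rangle\ge-\frac1{4\beta}\|\lambda e-2\beta e^*\|^2.$$

Using $\lambda\le2\beta$, we get

$$\|u-y^*\|^2-\|y-y^*\|^2=2\lambda\langle e,y-y^*\rangle+\lambda^2\|e\|^2\ge2\lambda\langle e^*,u-y^*\rangle-2\beta\lambda\|e^*\|^2.$$

Since $\langle f-f^*,u-u^*\rangle\ge0$, we also have, for any $r'>0$,

$$\|x-y^*\|^2-\|u-y^*\|^2\ge\|x-u\|^2+2\langle r'f^*+(r-r')f,u-y^*\rangle+4\beta r'\langle f-f^*,e^*\rangle.$$

We add these inequalities, taking $r'=r$ if $l=j^+$ and $r'=\rho\lambda$ if $l=j^-$. Put $\delta_n=\|x_n-u_n\|$. Since $|r_n-\rho\lambda_n|\lesssim\tau_n$, we obtain

$$\begin{aligned}\|y_n-y_l^*\|^2\le{}&\|x_n-y_l^*\|^2-\frac{\delta_n^2}2+\frac{\lambda_nt_l}\beta\langle w_l^*,u_n-y_l^*\rangle\\&+O\big(t_l\pi_l^2+\tau_n\sigma_l\|u_n-y_l^*\|\big),\end{aligned} \tag{12}$$

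where $\sigma_{j^+}=\sqrt{t_{j^+}}\,\pi_{j^+}$ and $\sigma_{j^-}=\delta_n$. In particular, $\|y_n-y_{j^+}^*\|^2\le\|x_n-y_{j^+}^*\|^2+O(\alpha_n)$. Since $x_n'-y_n=O(\alpha_n)$, it follows that $\|x_n'-x_j^*\|\lesssim D_n+E$.

On the other hand,

$$x_n'-y_l^*=(I-\alpha_nG)(y_n-y_l^*)+\alpha_n\gamma\big(g(x_n)-g(y_l^*)\big)-\alpha_nVy_l^*.$$

From $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the convexity of the square, we have

$$\|x_n'-y_l^*\|^2\le(1-\overline\gamma\alpha_n)\|y_n-y_l^*\|^2+\gamma k\alpha_n\|x_n-y_l^*\|^2-2\alpha_n\langle Vy_l^*,x_n'-y_l^*\rangle.$$

We substitute (12) and add the two resulting inequalities with weights $\theta_n$ and $1-\theta_n$. By (7) and (11), the main parts of the inner products add up to $2\alpha_n\langle v,u_n-x_n'\rangle$. Using (10), we get

$$\begin{aligned}\mathcal L_n(x_n')\le{}&(1-\mu\alpha_n)\mathcal L_n(x_n)-\frac{\delta_n^2}4+2\alpha_n\langle v,x_n-x_n'\rangle\\&+O\big(\alpha_nE(D_n+E)+\alpha_n\delta_n+2^{-ac_1}\sqrt{\alpha_n}\,\delta_n(D_n+\delta_n+E)\big).\end{aligned}$$

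For large $c_1$, the term $-\delta_n^2/4$ absorbs the errors containing $\delta_n$, at the cost of $O(\alpha_n^2+2^{-2ac_1}\alpha_n(D_n+E)^2)$. By (8) and $\alpha_n\lesssim E^2$, this yields (9) if $c_1$ is large enough. □

We now fix such a $c_1$.

**Lemma 3.3** *Suppose that, for some constant $0<q<1$ and all $j\ge0$,*

$$\max_{n\in I_j}\|x_n-x_j^*\|\lesssim\sum_{i\le j}q^{j-i}E_i. \tag{13}$$

*Then $x_n\to z_0$, and $\sum_i\operatorname{osc}[n_i,n_{i+1}]^p\lesssim1$ whenever $n_{i+1}\ge K_{n_i}n_i$ for all $i$.*

*Proof* Put $\Theta_j=\sum_{i<j}1/\ell_i$. Then $\Theta_j\to\infty$. We call $\lfloor\Theta_j\rfloor$ the *age* of $j$, and also of every iterate $x_n$ with $\lfloor\log_2n\rfloor=j$.

For $l\ge j^-$, we have $\ell_l\ge\max\{1,\ell_j/2-O(1)\}\gtrsim\ell_j$. Hence $\Theta_{j^+}-\Theta_{j^-}\lesssim1$. So two intervals $[j^-,j^+]$ are disjoint when the corresponding ages differ by more than a constant. Let $\overline E_\nu$ be the largest $E_j$ with $j$ of age $\nu$. Splitting the ages into residue classes, we have from (6) that $\sum_\nu\overline E_\nu^{\,p}\lesssim1$.

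Let $b_\nu$ be the largest value of $\|x_n-x^*_{\lfloor\log_2n\rfloor}\|$ among iterates of age $\nu$. Since $j-i\ge\Theta_j-\Theta_i$ for $i\le j$, (13) gives

$$b_\nu\lesssim\sum_{\nu'\le\nu}q^{(\nu-\nu')/2}\overline E_{\nu'}.$$

Hence $\sum_\nu b_\nu^p\lesssim1$. In particular, $x_n\to z_0$ by Lemma 2.1.

Put $j_i=\lfloor\log_2n_i\rfloor$. Then $j_{i+1}\ge j_i+\lfloor\ell_{j_i}\rfloor$, which implies $\Theta_{j_{i+1}}-\Theta_{j_i}\ge1/3$. So each age occurs in at most four of the intervals $[n_i,n_{i+1}]$. Finally,

$$\operatorname{osc}[n_i,n_{i+1}]\le\max_{j_i\le l\le m\le j_{i+1}}d_{lm}+2\max_\nu b_\nu,$$

where $\nu$ runs over the ages occurring in that interval. The result follows from (6). □

**Theorem 3.1** *Assume (P1), (P2) and (P4). Let $\{x_n\}$ be the implicit sequence of a problem of radius $R$. Then $x_n\to z_0$ and, for all positive integers $n_0,n_1,\dots$ with $n_{i+1}\ge K_{n_i}n_i$,*

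$$\sum_i\operatorname{osc}[n_i,n_{i+1}]^p\lesssim R^p. \tag{14}$$

*Proof* We may assume that $R=1$. Since $x_n'=x_n$, we have from (8) and (9) that $D_n^2\lesssim E_j(D_n+E_j)$ for $j\ge j_*$ and $n\in I_j$. Thus $D_n\lesssim E_j$, and this also holds for $j<j_*$. So Lemma 3.3 applies. □

**Theorem 3.2** *Assume (P1)–(P4). Let $\{x_n\}$ be the explicit sequence of a problem of radius $R$. Then $x_n\to z_0$, and (14) holds whenever $n_{i+1}\ge K_{n_i}n_i$ for all $i$.*

*Proof* Let $R=1$ and $j\ge j_*$. We use the notation of Lemma 3.2 and put $D=\max_{n\in I_j}D_n$. By (P3) and (7), the variation of $\{\theta_n\}$ on $I_j$ is $O(1)$. Furthermore,

$$|\mathcal L_{n+1}(x_{n+1})-\mathcal L_n(x_{n+1})|\lesssim|\theta_{n+1}-\theta_n|\,E(D+E).$$

Put $\Pi_n=\prod_{2^j\le m<n}(1-\mu\alpha_m/2)$. Since $\alpha_m$ and $\Pi_n/\Pi_{m+1}\in[0,1]$ are monotone in $m$, summation by parts gives

$$\Big|\sum_{2^j\le m<n}\frac{\Pi_n}{\Pi_{m+1}}\alpha_m\langle v,x_m-x_{m+1}\rangle\Big|\lesssim\alpha_{2^j}\lesssim E^2.$$

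We also have $\sum_{2^j\le m<n}\alpha_m\Pi_n/\Pi_{m+1}\le2/\mu$. Iterating (9) and using (8), we obtain

$$D_n^2\le\Pi_nD_{2^j}^2+O\big(E(D+E)\big),\quad\forall n\in I_j.$$

Hence $D\lesssim D_{2^j}+E$. Since $a\le1$, there is a constant $q\in[1/2,1[$ with $\Pi_{2^{j+1}}\le q^2$. Therefore

$$\|x_{2^{j+1}}-x_{j+1}^*\|\le q\|x_{2^j}-x_j^*\|+O(E_j).$$

The last two estimates imply (13), and Lemma 3.3 gives the result. □

## 4 Optimal Rates of Metastability

In this section, we show that neither the spacing $K_n$ nor the exponent in (14) can be improved under (P5). We start with a family of points on one of Kolmogorov's spirals [19].

**Lemma 4.1** *Let $M\in\mathbb N$. There exist a finite-dimensional Hilbert space $H_0$, subspaces $H_0\supset H_1\supset\dots\supset H_M=\{0\}$ with orthogonal projections $Q_j$, points $X_j\in H_j$, and an affine $\kappa$-Lipschitz mapping $g_0:H_0\to H_0$ with the following properties. We have $\|g_0(0)\|\le2$ and $\|X_{j+1}-X_j\|=M^{-1/p}$. Furthermore, with $V_0=I-g_0$,*

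$$\|x-X_j\|+M^{-1/p}\lesssim\|(I-Q_{j+1})x\|+\|Q_jV_0x\| \tag{15}$$

*for all $x\in H_0$ and $0\le j<M$.*

*Proof* Let $\kappa>0$ and $\sigma=2/p$. In the complex space $L^2(\nu_\sigma)$, put $X(t)(u)=(e^{\mathrm itu}-1)/\sqrt{2\kappa}$. For $0\le s\le t$, we have from (3) that $\|X(t)-X(s)\|=(t-s)^{1/p}$ and

$$\big(X(s),X(t)-X(s)\big)=\frac{e^{\mathrm i\phi}}{2\kappa}\big(t^\sigma-s^\sigma-(t-s)^\sigma\big).$$

We regard $L^2(\nu_\sigma)$ as a real Hilbert space. Since $1-\kappa e^{-\mathrm i\phi}=\mathrm ie^{-\mathrm i\phi}\sin\phi$, the vector $(1-\kappa e^{-\mathrm i\phi})X(s)$ is orthogonal to $X(t)-X(s)$.

Put $X_j=X(j/M)-X(1)$, let $H_j$ be the real span of $X_j,\dots,X_M$, and define

$$g_0(x)=X_0+\kappa P_{H_0}\big(e^{-\mathrm i\phi}(x-X_0)\big).$$

Since $X_M=0$, we get $Q_jV_0X_j=0$. If $\kappa=0$, the same holds with $X(t)=1_{[0,t]}\in L^2[0,1]$ and $g_0\equiv X_0$.

For $i\in\{j,j+1\}$, we now have

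$$(1-\kappa)\|x-X_i\|^2\le\langle V_0x-V_0X_i,x-X_i\rangle=\langle Q_iV_0x,x-X_i\rangle+\langle V_0x-V_0X_i,(I-Q_i)x\rangle.$$

So both $\|x-X_j\|$ and $\|x-X_{j+1}\|$ are bounded by a constant times the right side of (15). This proves (15). □

The next construction couples $H_0$ to a collection of oscillators. The two resolvents turn each oscillator in opposite directions, and the rotations cancel when $\rho_n$ passes a prescribed value. Each passage disturbs the iterates, as in the level crossings studied by Zener [20]. Between passages, the oscillators have so little effect that the same disturbance can be repeated many times.

**Theorem 4.1** *Assume (P1)–(P5). There is a constant $c>0$ with the following property. Let $n_0,\dots,n_{M-1}$ be positive integers with $n_{j+1}\ge K_{n_j}n_j$. Then there is a finite-dimensional problem of radius $1$, with $C=H$, $A=0$, $G=\overline\gamma I$ and $F$ linear and skew-symmetric, whose implicit and explicit sequences both satisfy*

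$$\operatorname{osc}[n,2n]\ge cM^{-1/p}\quad\text{for all }n\in\mathbb N\cap\bigcup_{j}\,[n_j/3,K_{n_j}n_j].$$

*Proof* Replacing $\alpha_n$ by $\overline\gamma\alpha_n$ and $g$ by $\gamma g/\overline\gamma$, we may write the iterations as

$$x_m'=y_m-\alpha_mw_m,\qquad w_m=y_m-g(x_m),$$

where $g$ is $\kappa$-Lipschitz. All our examples have $0\in Z$, initial point $0$ and radius $O(1)$. It suffices to find one such that

$$M^{-1/p}\lesssim D:=\operatorname{osc}[n,2n]+\alpha_n \tag{16}$$

for all $n$ in the given set with $n\ge n_*$, where $n_*$ is a large constant.

Indeed, consider the problem on $\mathbb R$ with $F=0$, $g\equiv1$ and $B$ the normal cone operator of $\{0\}$. It has $x_m'=\alpha_m$, so $\operatorname{osc}[n,2n]\gtrsim\alpha_n$ for all $n$. The direct sum of the two problems, after a dilation, has the required property.

Fix $n$ as in (16) and put $\overline x=x_n$ and $\Delta_m=(x_m-x_m')/\lambda_m$. For $n\le m<2n$, we have

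$$y_m=\overline x+O(D),\qquad w_m=\overline x-g(\overline x)+O(D).$$

By (P3) and summation by parts, for every interval $J\subset[n,2n[$ and all scalars $\varphi_m$,

$$\Big\|\sum_{m\in J}\varphi_m\Delta_m\Big\|\lesssim D\Big(\max_J|\varphi_m|+\operatorname{var}_J\varphi\Big), \tag{17}$$

where $\operatorname{var}_J$ denotes total variation on $J$. In the implicit case the left side is zero.

**Case 1: $\{K_n\}$ is bounded.** Take $H=H_0$, $g=g_0$, $F=0$ and $B=\sum_jn_j^{-a}(Q_j-Q_{j+1})$. Then

$$\Delta_m=By_m+(\alpha_m/\lambda_m)w_m.$$

For $i=1,2$, let $\overline y_i$ and $\overline t_i$ be the means of $y_m$ and $\alpha_m/\lambda_m$ over the $i$-th half of $[n,2n[$. Since $\{\lambda_m\}$ converges, $\overline t_1-\overline t_2\asymp\alpha_n$ for $n\ge n_*$. By (17),

$$B\overline y_i+\overline t_iV_0\overline x=O(\alpha_nD),\quad i=1,2.$$

Take $j$ with $n\in[n_j/3,K_{n_j}n_j]$. Then $n_j^{-a}\asymp\alpha_n$. Subtracting the two equations and using $\|Q_jB\|\le n_j^{-a}$, we get $\|Q_jV_0\overline x\|\lesssim D$.

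Eliminating $V_0\overline x$ instead, we get $B(\overline t_2\overline y_1-\overline t_1\overline y_2)=O(\alpha_n^2D)$. Since $\|(I-Q_{j+1})x\|\le n_j^a\|Bx\|$, this gives $\|(I-Q_{j+1})\overline x\|\lesssim D$. Thus (16) follows from (15).

**Case 2: $K_n\to\infty$.** For $s\in\mathbb N$, put

$$m_s=\lceil2^{s/3}\rceil,\qquad\eta_s=m_s^{-a/2},\qquad L_s=\big\lceil m_s^aK_{m_s}^{-1/2}\big\rceil.$$

Let $\mathcal S$ be the set of $s$ such that $m_s\ge n_*$ and $m_s\in[n_j/3,2K_{n_j}n_j]$ for some $j$. Let $j(s)$ be the least such $j$, and put $P_s=I-Q_{j(s)+1}$. The function $j(s)$ is nondecreasing. Since $n_{j+1}\ge K_{n_j}n_j\ge2n_j$, we have $j(s)-j(l)\lesssim s-l$ for $s>l$ in $\mathcal S$.

Let $H$ be the real orthogonal sum of $H_0$ and one copy of its complexification for each $s\in\mathcal S$. Write $y=(y^0,(y^s)_s)$ and define

$$g(y)=\big(g_0(y^0),0\big),\qquad Fy=\big(0,(\mathrm i\eta_sy^s)_s\big),$$

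$$By=\Big(\sum_sL_s^{-1}P_s\operatorname{Re}y^s,\ \big(-\mathrm i\rho_{m_s}\eta_sy^s-L_s^{-1}P_sy^0\big)_s\Big).$$

Both $B$ and $F$ are skew-symmetric, hence maximal monotone. From $x_m=(I+r_mF)(I+\lambda_mB)y_m$, we obtain

$$\Delta_m^0=\sum_sL_s^{-1}P_s\operatorname{Re}y_m^s+\frac{\alpha_m}{\lambda_m}w_m^0, \tag{18}$$

$$\Delta_m^s=b_{s,m}y_m^s-L_s^{-1}(1+\mathrm ir_m\eta_s)P_sy_m^0, \tag{19}$$

where

$$b_{s,m}=\mathrm i\eta_s(\rho_m-\rho_{m_s})+r_m\rho_{m_s}\eta_s^2+\alpha_m/\lambda_m.$$

Let $l$ be the least index with $m_l\ge n$. For large $n_*$, we have $m_l+L_l\le m_{l+1}\le2n$ and $l\in\mathcal S$. Put $j=j(l)$, and let $J$ be the middle third of $[m_l,m_{l+1}]$.

By (P5), $|\rho_m-\rho_{m_s}|\gtrsim\tau_{\min\{m_s,m_l\}}$ for $m\in J$, while $\operatorname{var}_J\rho_m\lesssim\tau_{m_l}$. Thus the variation on $J$ of each of the three terms of $b_{s,m}$ is at most a constant times its least modulus. Put

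$$\chi_s=\max_{m\in J}\frac1{L_s|b_{s,m}|}.$$

Then the variation of $1/(L_sb_{s,m})$ on $J$ is $O(\chi_s)$. Using $L_s^{-1}\le\eta_s^2K_{m_s}^{1/2}$ and the monotonicity of $\{\tau_m\}$, we also have

$$\chi_s\lesssim K_{m_s}^{-1/2}\quad(s\le l),\qquad\chi_s\lesssim(\eta_s/\eta_l)^{1/2}K_{m_l}^{-1/2}\quad(s>l). \tag{20}$$

We first estimate $P_l\overline x^0$. Divide (19) for $s=l$ by $b_{l,m}$ and take the mean over $J$. Since $n|b_{l,m}|\gtrsim1$, (17) and (20) give

$$\|\overline x^l\|\lesssim D+K_{m_l}^{-1/2}\|P_l\overline x^0\|.$$

On the interval $W=[m_l,m_l+L_l[$, we have

$$\sum_{m\in W}|b_{l,m}|\lesssim\eta_l\tau_{m_l}L_l^2/m_l+\eta_l^2L_l\lesssim1.$$

Summing (19) for $s=l$ over $W$ and taking real parts, we get $\|P_l\overline x^0\|\lesssim D+\|\overline x^l\|$. Hence, for large $n_*$,

$$\|(I-Q_{j+1})\overline x^0\|=\|P_l\overline x^0\|\lesssim D. \tag{21}$$

Next, we estimate $Q_jV_0\overline x^0$. A direct computation gives

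$$\operatorname{Re}\frac{1+\mathrm ir_m\eta_s}{b_{s,m}}=\frac{r_m\rho_m\eta_s^2+\alpha_m/\lambda_m}{|b_{s,m}|^2}.$$

Solving (19) for $y_m^s$ and using (17), we therefore have

$$L_s^{-1}\Big\|\sum_{m\in J}\operatorname{Re}y_m^s\Big\|\lesssim\chi_sD+\chi_s^2\,n(\eta_s^2+\eta_l^2)\big(\|P_s\overline x^0\|+D\big).$$

Apply $Q_j$ to (18) and sum over $J$. We have $Q_jP_s=0$ if $j(s)<j$, and $\sum_J\alpha_m/\lambda_m\asymp n\eta_l^2\gtrsim1$. Thus

$$\|Q_jV_0\overline x^0\|\lesssim D+\sum_{s:\,j(s)\ge j}\Big[\chi_sD+\chi_s^2\Big(1+\frac{\eta_s^2}{\eta_l^2}\Big)\big(\|P_s\overline x^0\|+D\big)\Big].$$

For the terms with $s\le l$, we have $P_s=P_l$, $K_{m_s}\gtrsim K_{n_j}$ and $m_l/m_s\le6K_{n_j}$. By (20) and (21), their sum is at most a constant times

$$\big(K_{n_j}^{-1/2}\log K_{n_j}+K_{n_j}^{a-1}\big)D\lesssim D.$$

For $s>l$, we have $P_sX_{j(s)+1}=0$, and hence

$$\|P_s\overline x^0\|\lesssim\|\overline x^0-X_j\|+(s-l)M^{-1/p}.$$

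The bounds (20) decay geometrically in $s-l$, so we obtain

$$\|Q_jV_0\overline x^0\|\lesssim D+K_{m_l}^{-1}\big(\|\overline x^0-X_j\|+M^{-1/p}\big).$$

Insert this and (21) into (15). For large $n_*$, the last term is absorbed by the left side of (15), and we get (16). □

Let $h:\mathbb N\to\mathbb N$ satisfy $h(n)\ge n$. For either iteration, let $N(\varepsilon,h)$ be the least $N$ such that every problem of radius $1$ has some $n\le N$ with $\operatorname{osc}[n,h(n)]\le\varepsilon$. This is the optimal uniform rate of metastability. We can now prove our main result.

**Theorem 4.2** *Assume (P1)–(P5). There are constants $c_2,c_3>0$ such that the following holds for both iterations. Let $0<\varepsilon\le1$, let $h$ be nondecreasing with $h(n)\ge2n$, and put*

$$\Psi(n)=\max\{h(n),\lceil K_nn\rceil\}.$$

*Then, with $\Psi^{(m)}$ denoting the $m$-th iterate of $\Psi$,*

$$\Psi^{(\lfloor c_2\varepsilon^{-p}\rfloor)}(1)\le N(\varepsilon,h)\le\Psi^{(\lceil c_3\varepsilon^{-p}\rceil)}(1).$$

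*The upper bound does not require (P5).*

*Proof* Put $n_j=\Psi^{(j)}(1)$. By Theorems 3.1 and 3.2, only $O(\varepsilon^{-p})$ indices $j$ satisfy $\operatorname{osc}[n_j,n_{j+1}]>\varepsilon$. Since $h(n_j)\le n_{j+1}$, the upper bound follows.

For the lower bound, take the problem of Theorem 4.1 for $n_0,\dots,n_{M-1}$. Let $n_j\le n<n_{j+1}\le n_{M-1}$. If $n\le K_{n_j}n_j$ or $n\ge n_{j+1}/3$, then

$$\operatorname{osc}[n,h(n)]\ge\operatorname{osc}[n,2n]\ge cM^{-1/p}.$$

Otherwise, $n_{j+1}=h(n_j)\le h(n)$. Then $[n,h(n)]$ contains $[n',2n']$ for $n'=\lceil n_{j+1}/3\rceil$, and again $\operatorname{osc}[n,h(n)]\ge cM^{-1/p}$. Hence $N(\varepsilon,h)\ge n_{M-1}$ whenever $\varepsilon<cM^{-1/p}$. So we may take $c_2=c^p/3$. □

**Corollary 4.1** *Assume (P1). Let $\lambda_n=\lambda\in\,]0,2\beta]$, $r_n=1+n^{-\sigma}$ with $\sigma>0$, and $h(n)=2n$. Then, for both iterations and all small $\varepsilon$,*

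$$\log N(\varepsilon,h)\asymp\varepsilon^{-p}\quad\text{if }\sigma\ge a/2,\qquad\log\log N(\varepsilon,h)\asymp\varepsilon^{-p}\quad\text{if }\sigma<a/2.$$

*Proof* Put $\delta=\max\{a/2-\sigma,0\}$. Then (P2)–(P5) hold with $K_n=2n^\delta$. If $\delta=0$, then $\Psi^{(m)}(1)=2^m$. If $\delta>0$, then $\log\Psi^{(m)}(1)\asymp(1+\delta)^m$ for $m\ge1$. □

The threshold $\sqrt{\alpha_n}$ is exact on finer scales than powers.

**Corollary 4.2** *Assume (P1)–(P5), and consider either iteration for problems of radius $1$.*

*(i) If $\{K_n\}$ is bounded, then $\operatorname{osc}[2^j,2^{j+1}]\ge\varepsilon$ for at most $O(\varepsilon^{-p})$ indices $j$.*

*(ii) If $K_n\to\infty$, however slowly, then there is $\varepsilon>0$ for which the number of such indices has no bound independent of the problem.*

*Proof* In case (i), condition (P4) also holds with $K_n=2$, and we apply (14). In case (ii), we apply Theorem 4.1 with $M=1$ and let $n_0\to\infty$. □

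## 5 Applications

In this section, we return to the applications in [7, Sect. 4] and show that they behave differently. Let $VI(C,A)$ be the set of $z\in C$ such that $\langle Az,y-z\rangle\ge0$ for all $y\in C$. For variational inequalities, the factor $K_n$ does not appear.

**Theorem 5.1** *Let $A$, $g$ and $G$ be as in Sect. 2, and let $z\in VI(C,A)$. Assume (P1), (P3) and $0<\inf\lambda_n\le\sup\lambda_n\le2\beta$. Let $x_1\in H$ and*

$$x_{n+1}=\alpha_n\gamma g(x_n)+(I-\alpha_nG)P_C(I-\lambda_nA)P_Cx_n.$$

*Then*

$$\sum_{j\ge0}\operatorname{osc}[2^j,2^{j+1}]^p\lesssim\big(\|x_1-z\|+\|Vz\|\big)^p.$$

*Proof* Let $B=F$ be the normal cone operator of $C$. Then $Z=VI(C,A)$ and $J_\lambda=T_r=P_C$ for all $\lambda,r>0$. So we may put $r_n=\lambda_n$ and $K_n=2$ in Theorem 3.2. □

Let $f:C\times C\to\mathbb R$ satisfy conditions (A1)–(A4) of [7]. That is, $f(x,x)=0$, $f(x,y)+f(y,x)\le0$, $f$ is upper hemicontinuous in its first variable, and it is convex and lower semicontinuous in its second. Let $EP(f)$ be the set of $z\in C$ such that $f(z,y)\ge0$ for all $y\in C$. The resolvent $T_rx$ of $f$ is the unique $z\in C$ such that

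$$f(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

By [21], it is the resolvent of a maximal monotone operator $A_f$ with $\operatorname{dom}(A_f)\subset C$ and $A_f^{-1}0=EP(f)$. The transition therefore occurs already for the iteration of S. Takahashi and W. Takahashi [5].

**Theorem 5.2** *Let $\gamma=\overline\gamma=1$, $G=I$, $\beta=1/2$ and $\lambda_n=1$, and assume (P1)–(P5). Consider all sequences*

$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)UT_{r_n}x_n,$$

*where $g$ is $k$-Lipschitz, $U:C\to H$ is nonexpansive and $T_r$ is the resolvent of a bifunction $f$ as above. Suppose that some $z\in EP(f)$ satisfies $Uz=z$, $\|x_1-z\|\le1$ and $\|z-g(z)\|\le1-k$. Then the optimal uniform rate of metastability for this class satisfies both bounds of Theorem 4.2.*

*Proof* The mapping $A=I-U$ is $\frac12$-inverse-strongly monotone. So the upper bound follows by taking $B=0$ and $F=A_f$.

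For the lower bound, take a problem from Theorem 4.1 and put $U=(I+B)^{-1}$ and $f(x,y)=\langle Fx,y-x\rangle$. Since $F$ is linear and skew-symmetric, $f$ satisfies (A1)–(A4) and has resolvent $(I+rF)^{-1}$. So the iterates are unchanged, and the proof of Theorem 4.2 applies. □

## 6 Concluding Remarks

(1) Under (P1)–(P3), the hypothesis $\sum_n|r_{n+1}-r_n|<\infty$ of [7] is not needed for strong convergence, by Theorem 3.2 with $K_n=2n^{a/2}$. By Corollary 4.1, it also does not prevent doubly exponential rates.

(2) Under (P1)–(P3), keeping $r_n$ proportional to $\lambda_n$ always gives $K_n=2$, however slowly $\{\lambda_n\}$ converges.

(3) If $g$ is constant, then $p=2$. The transition is thus already present for Halpern's iteration with two resolvents.

(4) Our results are worst-case statements over all Hilbert spaces. The dimension in Theorem 4.1 grows with the data, and the constants $c_2$ and $c_3$ are not matched. A rate of metastability does not bound $\|x_n-z_0\|$.

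(5) We have not determined the optimal rate for ratios violating (P5), for unbounded $\{r_n\}$, or for step sizes outside (P1).
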